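Claude

*Autonomous unpublished manuscript*

Research Article

# The Exact Convergence Threshold of a Proximal Scheme for Nonconvex Equilibrium Problems in Uniformly Convex and Uniformly Smooth Banach Spaces

We find the least modulus of strong monotonicity that makes Bounkhel's proximal scheme, with nonsummable steps, converge in all uniformly convex and uniformly smooth Banach spaces. The constraint set is $V$-prox-regular with finite radius. The bifunction is upper semicontinuous in its first variable and Lipschitz, subdifferentiable, and $V$-prox-regular in its second. At and above the threshold the whole sequence converges in norm, and neither compactness nor the existence of a solution is assumed. Below it the scheme can cycle for an almost Euclidean norm on $\mathbb R^3$. Solutions exist above a strictly smaller threshold, which is also sharp. In that larger range a completed scheme with suitable parameters is always well defined and convergent.

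## 1. Introduction

Unless otherwise stated, $X$ is a real uniformly convex and uniformly smooth Banach space, $\mathbb B$ is the closed unit ball of $X^*$, and $J$ is the normalized duality mapping. Put

$$V(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2,\qquad D(y,x)=\tfrac12V(Jx,y),\qquad W(x,y)=D(x,y)+D(y,x).\tag{1}$$

Given a nonempty closed set $C\subset X$, a bifunction $F:C\times X\to\mathbb R$ with $F(x,x)=0$, and $\rho\ge0$, Bounkhel [1] posed the problem

$$\text{find } z\in C \text{ such that } F(z,y)+\rho V(Jz,y)\ge0\quad\forall y\in C.\tag{GEP1$_\rho$}$$

His scheme starts from $x_0\in C$, uses a parameter $M>0$ and steps $\lambda_k>0$, and selects $x_{k+1}\in C$ with

$$\frac{Jx_k-Jx_{k+1}}{\lambda_k}\in M\mathbb B\cap\big[\partial^\pi F(x_{k+1},\cdot)(x_{k+1})+N^\pi(C;x_{k+1})\big].\tag{GSP1}$$

The subdifferential $\partial^\pi$ and the cone $N^\pi$ are recalled in Section 2. The following facts are standard (see [2] for the last one):

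- (i) $D(y,x)\ge\frac12(\|x\|-\|y\|)^2$ and $W(x,y)=\langle Jx-Jy,x-y\rangle$;
- (ii) $D(y,p)-D(y,q)-D(q,p)=\langle Jp-Jq,q-y\rangle$;
- (iii) $J$ is a homeomorphism onto $X^*$, and $D(y,x)=o(\|y-x\|)$ as $y\to x$;
- (iv) for bounded sequences, $D(y_j,x_j)\to0$ if and only if $\|y_j-x_j\|\to0$.

The earlier work closest to ours is the following.

(1) The main result of [1], its Theorem 12, concerns a $q$-uniformly smooth space. The set $C$ is ball compact and $V$-prox-regular with radius $r$. The bifunction is $W$-strongly monotone with modulus $\sigma$, upper semicontinuous in the first variable, and $\gamma$-Lipschitz and $V$-prox-regular with radius $r'$ in the second. If a solution exists, $\inf\lambda_k>0$, and

$$\frac{\gamma+M+1}{2\min\{r,r'\}}\le\rho\le\frac\sigma3,\tag{2}$$

then some subsequence of the iterates converges to a solution. The iterates are assumed to exist. Related schemes appear in [3–5].

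(2) For monotone problems on convex sets, existence of solutions and of proximal steps belongs to the theory of maximal monotone operators and bifunctions [6–8]. Brito, Lara, and Yuan [9] obtain proximal steps for star-monotone operators on Hilbert spaces, assuming a zero and suitable topological conditions.

(3) In Euclidean minimization, the idea of offsetting a weakly convex constraint by a strongly convex objective goes back to Vial [10].

Our aim is to find the optimal replacement for (2). Two numbers govern the answer:

$$\sigma_0=\frac\gamma r+\frac1{r'},\qquad \sigma_1=\frac{\gamma+M}r+\frac1{r'}.\tag{3}$$

Condition (2) forces $\sigma\ge\frac32\sigma_1$. We work under (H1)–(H3) below. These are the regularity and monotonicity assumptions of [1], imposed at all points of $C$, together with $\partial^\pi F(x,\cdot)(x)\ne\emptyset$.

Theorem 9 uses no compactness. If $\sigma>\sigma_0$, it gives a unique solution for $\sigma_0\le2\rho\le\sigma$. If also $\sigma\ge\sigma_1$ and $\sum\lambda_k=\infty$, the whole sequence (GSP1) converges in norm, and $V$ decays geometrically when $\sigma>\sigma_1$ and $\inf\lambda_k>0$. Theorem 11 shows that neither threshold can be lowered when $r<\infty$ and $\gamma>0$. The growth of the convergence threshold with $M$ is a feature of non-Hilbert spaces (Remark 13).

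The existence statements come from a criterion for monotone bifunctions on arbitrary closed sets (Theorem 8). Proposition 14 covers the cases of [1, Theorem 12] that lie outside Theorem 9.

## 2. Main Results

As in [1], $g\in\partial^\pi\varphi(x)$ means that, for some $c>0$,
$$\langle g,y-x\rangle\le\varphi(y)-\varphi(x)+cD(y,x)\quad\text{for all $y$ near $x$.}$$
The cone $N^\pi(C;x)$ is the corresponding subdifferential of the indicator function of $C$. The Fréchet normal cone $N^F(C;x)$ consists of all $n$ with $\langle n,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $C$. By (iii), $N^\pi\subset N^F$. We collect the published tools used below.

**Lemma 1.**

1. *A continuous convex function on a reflexive space is Fréchet differentiable on a dense set. At a point of Fréchet differentiability, $\varepsilon_j$-subgradients with $\varepsilon_j\to0$ converge in norm to the derivative* [11].
2. *In a uniformly convex Banach space, the points having a nearest point in a given nonempty closed set are dense* [12].
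3. *In a reflexive space, every monotone operator has a maximal monotone extension. Everywhere defined continuous monotone maps and normal cone operators of nonempty closed convex sets are maximal monotone. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator with bounded domain is surjective* [6, 7].

**Definition 2** (see [1]). The set $C$ is *$V$-uniformly prox-regular with radius* $r\in(0,\infty]$ if, with $1/\infty=0$,

$$\langle n,y-x\rangle\le\frac{\|n\|}rD(y,x)\qquad\forall x,y\in C,\ n\in N^\pi(C;x).\tag{4}$$

We shall apply (4) to normals produced by metric projections. Normal regularity is known for metrically prox-regular sets [13], and the $V$-notion is studied further in [14]. We prove the version we need, using the convex function that Asplund attached to a set (see [15] for its Bregman form).

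**Lemma 3.** *If $C$ is closed and $V$-uniformly prox-regular, then $N^F(C;u)=N^\pi(C;u)$ for all $u\in C$.*

*Proof.* We may assume $r<\infty$. Let $f=\frac12\|\cdot\|^2$ and
$$H(\xi)=\sup_{y\in C}\{\langle\xi,y\rangle-f(y)\},\qquad\xi\in X^*.$$
This function is convex and continuous. Let $\Omega$ be its dense set of points of Fréchet differentiability, and let $P(\xi)\in X$ be the derivative at $\xi\in\Omega$.

A maximizing sequence for $H(\xi)$ consists of $\varepsilon_j$-subgradients with $\varepsilon_j\to0$. Hence $P=P(\xi)$ lies in $C$ and attains the supremum. Equivalently, $\langle\xi-JP,y-P\rangle\le D(y,P)$ on $C$, so $\xi-JP\in N^\pi(C;P)$. Comparison with $u$ gives
$$D(P,u)\le\langle\xi-Ju,P-u\rangle.$$
By (i) and (iv), $P(\xi)\to u$ as $\xi\to Ju$ in $\Omega$. Thus there is an open ball $U$ about $Ju$, of radius $2\delta$, such that $\|\xi-JP(\xi)\|\le r/2$ on $\Omega\cap U$.

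For $\xi,\xi'\in\Omega\cap U$, adding two instances of (4) yields
$$W(P(\xi),P(\xi'))\le2\langle\xi-\xi',P(\xi)-P(\xi')\rangle.$$
The map $P$ is bounded on $\Omega\cap U$, and therefore uniformly continuous there by (iv). It extends continuously to $P:U\to C$, and the extension still attains the supremum. Being a continuous selection of $\partial H$, it is the derivative of $H$ throughout $U$.

Fix $y\in C$ and put $x_t=u+t(y-u)$. For small $t>0$ we have $Jx_t+\delta\mathbb B\subset U$. Let $\xi_t$ maximize $\langle\xi,x_t\rangle-H(\xi)$ on this weakly compact ball, and put $P_t=P(\xi_t)$. The optimality condition is
$$\langle\xi_t-Jx_t,x_t-P_t\rangle=\delta\|x_t-P_t\|.$$
Since $f\ge f(P_t)+\langle\xi_t,\cdot-P_t\rangle$ on $C$,
$$(1-t)f(u)+tf(y)\ge f(P_t)+\langle\xi_t,x_t-P_t\rangle=f(x_t)+D(P_t,x_t)+\delta\|x_t-P_t\|.$$
Also $f(x_t)\ge f(u)+t\langle Ju,y-u\rangle$, so

$$\delta\|x_t-P_t\|\le tD(y,u).\tag{5}$$

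In particular $\|P_t-u\|=O(t)$. For $n\in N^F(C;u)$ we obtain
$$t\langle n,y-u\rangle=\langle n,P_t-u\rangle+\langle n,x_t-P_t\rangle\le o(t)+t\delta^{-1}\|n\|D(y,u).$$
Divide by $t$ and let $t\downarrow0$. As $\delta$ is independent of $y$, we get $n\in N^\pi(C;u)$. $\square$

From here through Theorem 8, $C$ is an arbitrary nonempty closed set. For $G:C\times C\to\mathbb R$ define, as in [8],
$$A(x)=\{v\in X^*:\langle v,y-x\rangle\le G(x,y)\ \ \forall y\in C\},\qquad x\in C.$$
Call $G$ *admissible* if $G(x,y)+G(y,x)\le0$ on $C\times C$, each $G(\cdot,y)$ is upper semicontinuous, and each $A(x)$ is nonempty. Then $A$ is monotone. Its zeros are the *equilibria* of $G$, namely the points $z\in C$ with $G(z,\cdot)\ge0$ on $C$.

We complete (GSP1) by an auxiliary point that may leave $C$. Given $p_k\in X$, select $x_{k+1}\in C$ and $p_{k+1}\in X$ such that

$$\begin{gathered}v_{k+1}:=\frac{Jp_k-Jp_{k+1}}{\lambda_k}\in M\mathbb B\cap A(x_{k+1}),\\ \langle v_{k+1},p_{k+1}-x_{k+1}\rangle=M\|p_{k+1}-x_{k+1}\|.\end{gathered}\tag{CSP}$$

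Note that $p_{k+1}=x_{k+1}$ whenever $\|v_{k+1}\|<M$. The scheme is the proximal method for $(A^{-1}+N_{M\mathbb B})^{-1}$, a bounded approximant of the kind studied by Fitzpatrick and Phelps [16].

**Definition 4.** For $\eta>0$, the *outward condition* $(O_\eta)$ holds if, for all $p\in X$ and $\varepsilon>0$, there are $x\in C$ and $v\in A(x)$ with
$$\langle v,p-x\rangle\ge\eta\|p-x\|-\varepsilon.$$

Related quotients occur in the regularity theory of Verona and Verona [17].

**Proposition 5.** *Let $G$ be admissible and $0\le\gamma<K$. If $A(x)$ meets $Kn+\gamma\mathbb B$ for every $x\in C$ and every unit vector $n\in N^F(C;x)$, then $(O_{K-\gamma})$ holds.*

*Proof.* If $p\in C$, take $x=p$. Otherwise let $0<\delta<d_C(p)$. By Lemma 1 there is $p'$ with $\|p-p'\|<\delta$ that has a nearest point $x\in C$. The norm is Fréchet differentiable at $p'-x$, so $n=J(p'-x)/\|p'-x\|$ lies in $N^F(C;x)$. Moreover $\langle n,p-x\rangle\ge\|p-x\|-2\delta$. Any $v\in A(x)\cap(Kn+\gamma\mathbb B)$ therefore satisfies
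$$\langle v,p-x\rangle\ge(K-\gamma)\|p-x\|-2K\delta.\qquad\square$$

**Example 6.** The outward condition requires neither prox-regularity nor strong monotonicity. In the Euclidean plane let
$$C=\{(t,|t|):|t|\le1\},\qquad G(x,y)=|y_1|-|x_1|+\langle Sx,y-x\rangle,$$
where $S$ is continuous and monotone and $\|Sx\|\le s<\sqrt2-1$ on $C$. A unit Fréchet normal $n$ at $x$ satisfies $\sqrt2\langle n,y-x\rangle\le|y_1|-y_1\operatorname{sgn}x_1$ on $C$. Hence $\sqrt2n+(\operatorname{sgn}x_1,0)+Sx\in A(x)$, and $(O_{\sqrt2-1-s})$ holds.

The next proposition adapts Minty's argument to segments that leave $C$.

**Proposition 7.** *Let $G$ be admissible and satisfy $(O_\eta)$. Suppose that $z\in X$, $\|w\|<\eta$, and $\langle v-w,x-z\rangle\ge0$ for all $x\in C$, $v\in A(x)$. Then $z\in C$ and $w\in A(z)$.*

*Proof.* Condition $(O_\eta)$ at $p=z$ gives $x\in C$ with $\eta\|z-x\|-\varepsilon\le\|w\|\|z-x\|$. Since $\varepsilon$ is arbitrary, $z\in C$.

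Fix $y\in C$. For $0<t<1$, apply $(O_\eta)$ to $p_t=z+t(y-z)$ and $\varepsilon=t^2$, obtaining $(x_t,v_t)$. Then
$$\begin{aligned}\eta\|p_t-x_t\|-t^2&\le(1-t)\langle v_t,z-x_t\rangle+t\langle v_t,y-x_t\rangle\\&\le(1-t)\langle w,z-x_t\rangle+tG(x_t,y).\end{aligned}$$
Since $(1-t)(z-x_t)=(p_t-x_t)-t(y-x_t)$, it follows that

$$0\le(\eta-\|w\|)\|p_t-x_t\|\le t\big[G(x_t,y)-\langle w,y-x_t\rangle+t\big].\tag{6}$$

Choose $v_y\in A(y)$. We have $G(x_t,y)\le-G(y,x_t)\le\|v_y\|\|y-x_t\|$, so the bracket is at most
$$(\|v_y\|+\|w\|)(\|y-z\|+\|p_t-x_t\|)+t.$$
Thus $\|p_t-x_t\|=O(t)$, and $x_t\to z$. The bracket in (6) is nonnegative, and upper semicontinuity gives $G(z,y)\ge\langle w,y-z\rangle$. $\square$

**Theorem 8.** *Let $G$ be admissible on a nonempty closed set $C$.*

- (a) *If $C$ is bounded and $(O_\eta)$ holds for some $\eta>0$, then $G$ has an equilibrium.*
- (b) *If $G$ has an equilibrium and $(O_\eta)$ holds for some $\eta>M$, then (CSP) is solvable for every $p_k\in X$ and $\lambda_k>0$.*
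- (c) *Conversely, if (CSP) is solvable for every $p_k\in X$ and $\lambda_k>0$, then $(O_M)$ holds.*

*Proof.* Let $\widehat A$ be a maximal monotone extension of $A$.

(a) Take a closed ball $B\subset X$ containing $C$ in its interior. By Lemma 1 there are $z\in B$ and $m\in N_B(z)$ with $-m\in\widehat Az$. For $x\in C$ and $v\in A(x)$,
$$\langle v,x-z\rangle\ge-\langle m,x-z\rangle\ge0.$$
Proposition 7 with $w=0$ gives $z\in C$ and $0\in A(z)$.

(b) The map $L(v)=-J^{-1}(Jp_k-\lambda_kv)$ is continuous and monotone on $X^*$, and $0\in\operatorname{dom}\widehat A^{-1}$. So $\widehat A^{-1}+N_{M\mathbb B}+L$ is maximal monotone with bounded domain, and it has a zero $v$. Put $p_{k+1}=-L(v)$. There is $x_{k+1}\in\widehat A^{-1}v$ with $p_{k+1}-x_{k+1}\in N_{M\mathbb B}(v)$, which is the second line of (CSP). Since $\|v\|\le M<\eta$, Proposition 7 gives $x_{k+1}\in C$ and $v\in A(x_{k+1})$.

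(c) Let $(x,q,v)$ be the outcome of a step of size $\lambda$ from $p$. Then $\|Jq-Jp\|\le\lambda M$, so $q\to p$ as $\lambda\downarrow0$. It remains to note that
$$\langle v,p-x\rangle\ge M\|q-x\|-M\|p-q\|\ge M\|p-x\|-2M\|p-q\|.\qquad\square$$

We return to (GEP1$_\rho$). Let $\gamma,\sigma\ge0$ and $r,r'\in(0,\infty]$, and assume the following.

- (H1) $C$ is nonempty, closed, and $V$-uniformly prox-regular with radius $r$.
- (H2) For $x,y\in C$ we have $F(x,x)=0$ and $F(x,y)+F(y,x)\le-\sigma W(x,y)$, and $F(\cdot,y)$ is upper semicontinuous on $C$.
- (H3) For $x\in C$, the function $F(x,\cdot)$ is $\gamma$-Lipschitz near $x$, the set $T(x)=\partial^\pi F(x,\cdot)(x)$ is nonempty, and
$$\langle g,y-x\rangle\le F(x,y)+\frac1{r'}D(y,x)\qquad\forall g\in T(x),\ y\in C.$$

Given the Lipschitz condition, the rest of (H3) holds whenever $F(x,\cdot)+\|\cdot\|^2/(2r')$ is convex. By (iii), $T(x)\subset\gamma\mathbb B$. For $g\in T(x)$ and $n\in N^\pi(C;x)$ we have, as in [1, Proposition 11],

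$$\langle g+n,y-x\rangle\le F(x,y)+\Big(\frac{\|n\|}r+\frac1{r'}\Big)D(y,x)\qquad\forall y\in C.\tag{7}$$

Write $G_\rho(x,y)=F(x,y)+2\rho D(y,x)$. The equilibria of $G_\rho$ are the solutions of (GEP1$_\rho$). We can now prove the main theorem.

**Theorem 9.** *Assume (H1)–(H3) and $\sigma>\sigma_0$.*

- (a) *There is a point $z$ which is the unique solution of (GEP1$_\rho$) for every $\rho$ with $\sigma_0\le2\rho\le\sigma$.*
- (b) *If $\sigma\ge\sigma_1$ and $\sum\lambda_k=\infty$, then every sequence generated by (GSP1) converges in norm to $z$, and*
$$V(Jx_k,z)\le V(Jx_0,z)\prod_{j<k}\frac1{1+(\sigma-\sigma_1)\lambda_j}.\tag{8}$$
- (c) *Choose $M>0$ and $\rho$ with $\sigma_1<2\rho\le\sigma$, which is always possible. Then (CSP) for $G_\rho$ is solvable at every step, for all $p_0\in X$ and all positive steps. If $\sum\lambda_k=\infty$, then $x_k\to z$ and $p_k\to z$. If $\inf\lambda_k>0$, then $p_k=x_k$ for all large $k$.*

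*Proof.* Put $\mu=\sigma-1/r'>0$. By (H2) and (H3),

$$\mu W(x,y)\le2\gamma\|x-y\|\qquad\forall x,y\in C,\tag{9}$$

so $C$ is bounded by (i).

Let $\sigma_0<2\rho\le\sigma$, and choose $K>\gamma$ with $K/r+1/r'\le2\rho$. The bifunction $G_\rho$ is admissible. By (7), Lemma 3, and Proposition 5, it satisfies $(O_{K-\gamma})$. Theorem 8(a) provides a solution of (GEP1$_\rho$).

If $z$ and $z'$ are solutions for $\rho<\sigma/2$ and $\rho'\le\sigma/2$, respectively, adding their inequalities gives
$$(\sigma-2\rho)D(z',z)+(\sigma-2\rho')D(z,z')\le0.$$
So all these solutions coincide. Letting $2\rho\downarrow\sigma_0$ shows that $z$ is also a solution for $2\rho=\sigma_0$. This proves (a).

Under the assumptions of (c) we can take $K>\gamma+M$, and Theorem 8(b) shows that every step is solvable.

Now consider any sequence satisfying (CSP) for $G_\rho$ with $2\rho\le\sigma$. For $k\ge1$, hypothesis (H2) and the inequality $F(z,x_k)\ge-\sigma_0D(x_k,z)$ give
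$$\langle v_k,x_k-z\rangle\ge-F(x_k,z)-2\rho D(z,x_k)\ge(\sigma-\sigma_0)D(x_k,z)+(\sigma-2\rho)D(z,x_k).$$
Adding the second line of (CSP), we get

$$\begin{aligned}e_k&:=(\sigma-\sigma_0)D(x_k,z)+(\sigma-2\rho)D(z,x_k)+M\|p_k-x_k\|\\&\le\langle v_k,p_k-z\rangle\le M\|p_k-z\|.\end{aligned}\tag{10}$$

By (ii),

$$D(z,p_{k+1})+D(p_{k+1},p_k)+\lambda_ke_{k+1}\le D(z,p_k).\tag{11}$$

Hence $\{p_k\}$ is bounded, and so is $\{x_k\}$ by (10).

If $\sum\lambda_k=\infty$, then $e_k\to0$ along a subsequence. Along it, $x_k\to z$ and $p_k\to z$. The sequence $D(z,p_k)$ is nonincreasing, so it tends to $0$, and $p_k\to z$. Then (10) gives $x_k\to z$. If $\inf\lambda_k>0$, then $v_k\to0$, so eventually $\|v_k\|<M$ and $p_k=x_k$. This proves (c).

Finally, in a step of (GSP1) we have $v_{k+1}=g+n$ with $\|n\|\le\gamma+M$. By (7), the sequence satisfies (CSP) with $p_k=x_k$ and $2\rho=\sigma_1$. The preceding argument gives its convergence, and (11) gives (8). $\square$

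**Remark 10.** Suppose in (c) that each $F(x,\cdot)+\|\cdot\|^2/(2r')$ is convex. Then $A(x)\subset T(x)+N^\pi(C;x)$. Indeed, if $v\in A(x)$, then $x$ minimizes the convex function $\varphi=F(x,\cdot)+2\rho D(\cdot,x)-v$ over $C$, and $\varphi$ is Lipschitz near $x$. The limiting sum rule [18] gives $s\in\partial\varphi(x)$ such that $-s$ is a weak limit of a sequence of Fréchet normals at points tending to $x$. Lemma 3 and (4) give $-s\in N^\pi(C;x)$, while $s+v\in T(x)$.

Thus, when $\inf\lambda_k>0$, the completed scheme becomes (GSP1) after finitely many steps. Moreover, (11) gives $\|p_k\|\le R_0:=\|z\|+\sqrt{2D(z,p_0)}$. So (GSP1) itself can be run indefinitely from $x_0=p_0\in C$ if $M\lambda_k>2R_0$ for all $k$.

Our second main theorem shows that both thresholds are optimal.

**Theorem 11.** *Let $\gamma,M,r\in(0,\infty)$, $r'\in(0,\infty]$, and $\sigma\ge0$.*

- (a) *If $\sigma<\sigma_0$, then every $X$ of dimension at least two contains a compact set $C$, with a bifunction $F$ satisfying (H1)–(H3), such that (GEP1$_\rho$) has no solution for any $\rho$.*
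- (b) *If $\sigma<\sigma_1$, then there is a 2-uniformly convex and 2-uniformly smooth norm on $\mathbb R^3$, as close to the Euclidean norm as desired, with the following property. For some compact $C$ and some $F$ satisfying (H1)–(H3), problem (GEP1$_\rho$) is solvable whenever $2\rho\ge1/r'$, but (GSP1), with a suitable constant step, has an orbit of period two. Neither point of the orbit solves (GEP1$_\rho$) for any $\rho$.*

*Proof.* Put $\mu=\max\{\sigma-1/r',0\}$. In both parts we take
$$F(x,y)=\langle Sx,y-x\rangle-\frac1{r'}D(y,x),$$
where $S:C\to X^*$ is continuous and

$$\|Sx\|<\gamma,\qquad\langle Sx-Sy,x-y\rangle\ge\mu W(x,y)\qquad\forall x,y\in C.\tag{12}$$

Then (H2) and (H3) hold with $T(x)=\{Sx\}$. Every solution $x$ of (GEP1$_\rho$) satisfies $-Sx\in N^\pi(C;x)$, and every zero of $S$ is a solution when $2\rho\ge1/r'$.

(a) Here $\mu r<\gamma$. Let $E$ be a two-dimensional subspace and $C=\{x\in E:\|x\|=r\}$. Let $\tau\ne0$ be tangent to $C$ at $x$. Both $Jx$ and any $n\in N^\pi(C;x)$ annihilate $\tau$. Hence $n|_E=tJx|_E$, and evaluation at $x$ gives $|t|\le\|n\|/r$. For $y\in C$ we have $\langle n,y-x\rangle=-tD(y,x)$, which proves (H1).

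Extend two coordinate functionals of $E$ to $e_1^*,e_2^*\in X^*$, and put
$$Sx=\mu Jx+\varepsilon\big(\langle e_1^*,x\rangle e_2^*-\langle e_2^*,x\rangle e_1^*\big).$$
For small $\varepsilon>0$, (12) holds. Since $\langle Sx,\tau\rangle=\varepsilon\det(x,\tau)\ne0$, the vector $-Sx$ is never normal.

(b) Here $\mu r<\gamma+M$. Fix positive numbers $\gamma_1<\gamma$, $M_1<M$, $r_1>r$, and $a$ with

$$\max\{\mu r_1,\gamma_1\}<a<\gamma_1+M_1.\tag{13}$$

The set will be an almost straight arc with a tiny hook at each end. We first choose $\delta\in(0,1)$ small and then $R$ large, depending on $\delta$. Constants in $O(\cdot)$ depend on neither.

*Step 1: the hooks.* Let $u$ be the odd continuous function that vanishes on $[0,\delta^2-\delta^6]$, is affine on $[\delta^2-\delta^6,\delta^2]$, and equals $\delta$ on $[\delta^2,\infty)$. Put
$$b(t)=\int_0^tu,\qquad h(t)=\int_0^t|u|,\qquad I=[-\delta^2,\delta^2].$$
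For $t,t'\in I$, let $\Delta$ denote the increment from $t$ to $t'$, and set
$$Q=\Delta u\,\Delta t\ge0,\qquad\beta=\Delta b-u(t)\Delta t\ge0.$$
On $I$ we have $h=\delta^5u|u|/2$. Hence $|\Delta h|\le\delta^6|\Delta u|$, and also $|\Delta h|\le\delta|\Delta t|$. The functions $b\pm h$ are convex. Therefore

$$(\Delta h)^2\le\delta^7Q,\qquad|\Delta t\,\Delta h|\le\delta^6Q,\qquad|\Delta h-h'(t)\Delta t|\le\beta.\tag{14}$$

*Step 2: the norm.* Let $\omega(s)=s^2/2$ for $|s|\le1$ and $\omega(s)=|s|-\frac12$ otherwise. Define
$$\psi(t,s)=r_1b(t)+\omega(t-\delta^{-3}s),\qquad\Phi(t,s,w)=\tfrac12(t^2+s^2+w^2)+\psi(t,s).$$
The function $\Phi$ is even and strongly convex and has a Lipschitz gradient. Thus $\{\Phi\le R^2/2\}$ is the ball of radius $R$ of a 2-uniformly convex and 2-uniformly smooth norm $\|\cdot\|$.

The function $\psi$ is nonnegative, vanishes at $0$, and has a global Lipschitz constant $L$. So this ball lies between the Euclidean balls of radii $R-L$ and $R$. Writing $|\cdot|$ for the Euclidean norm, we have for large $R$

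$$|x|\le\|x\|\le(1+\delta)|x|\quad(x\in X),\qquad\|n\|\le|n|\le(1+\delta)\|n\|\quad(n\in X^*).\tag{15}$$

If $\|x\|=\|y\|=R$, then $Jx=c(x)\nabla\Phi(x)$ with $c(x)=R^2/\langle\nabla\Phi(x),x\rangle$, and

$$D(y,x)=\langle Jx,x-y\rangle=c(x)\big[\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\big].\tag{16}$$

*Step 3: the set.* Let $C=\{x(t):t\in I\}$, where
$$x(t)=(t,h(t),w(t)),\qquad w(t)=\big(R^2-t^2-h(t)^2-2\psi(t,h(t))\big)^{1/2}.$$
This arc lies on the sphere of radius $R$. As $R\to\infty$ with $\delta$ fixed, $c\to1$ uniformly on $C$, and both $\sup|w'|$ and the Lipschitz constant of $w'$ tend to $0$. Take $R$ so large that $\sup_C|c-1|$ and these two quantities are at most $\delta$. From (14) and (16),

$$D(x(t'),x(t))\ge(1-\delta)\big(r_1\beta+\tfrac12(\Delta t)^2\big),\tag{17}$$

$$\begin{aligned}W(x(t'),x(t))&\le(1+\delta)\big[|\Delta x|^2+r_1Q+(\Delta t-\delta^{-3}\Delta h)^2\big]\\&\le(1+\delta)\big[(r_1+3\delta)Q+4(\Delta t)^2\big].\end{aligned}\tag{18}$$

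Every $n\in N^\pi(C;x(t))$ is a Fréchet normal, and so satisfies

$$\langle n,\dot x(t)\rangle(t'-t)\le0\qquad\forall t'\in I.\tag{19}$$

Conversely, (19), (14), (15), and (17) imply, for small $\delta$,
$$\langle n,\Delta x\rangle\le\langle n,\Delta x-\dot x(t)\Delta t\rangle\le(1+\delta)\|n\|\big(\beta+\delta(\Delta t)^2\big)\le\frac{\|n\|}rD(x(t'),x(t)).$$
Hence (19) characterizes $N^\pi(C;x(t))$, and (H1) holds.

*Step 4: the operator.* Put
$$Sx(t)=\big(au(t)+8\mu t,\ -\gamma_1\delta^{-2}t,\ 0\big).$$
Its norm is at most $\gamma_1+O(\delta)$, and (14) gives
$$\langle\Delta Sx,\Delta x\rangle\ge(a-\gamma_1\delta^4)Q+8\mu(\Delta t)^2.$$
By (18) and $a>\mu r_1$, condition (12) holds for small $\delta$. Also $Sx(0)=0$, so $x(0)$ is a solution whenever $2\rho\ge1/r'$.

*Step 5: the cycle.* Let $x_\pm=x(\pm\delta^2)$. Since $h(\delta^2)=\delta^7/2$, we have $\nabla\Phi(x_+)=(\alpha_1,-\alpha_2,w(\delta^2))$, where
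$$\alpha_1=r_1\delta+2\delta^2-\tfrac12\delta^4,\qquad\alpha_2=\delta^{-1}-\tfrac12\delta-\tfrac12\delta^7.$$
The map $(t,s,w)\mapsto(-t,-s,w)$ preserves $\Phi$ and $C$, commutes with $S$, and exchanges $x_+$ and $x_-$. With $\lambda=2c(x_+)\alpha_2/M_1$ we therefore get
$$v:=\frac{Jx_--Jx_+}\lambda=\Big(-\frac{M_1\alpha_1}{\alpha_2},M_1,0\Big)=(O(\delta^2),M_1,0).$$
In particular $\|v\|\le M$ for small $\delta$. Since $\dot x(\delta^2)=(1,\delta,w'(\delta^2))$,
$$\begin{aligned}\langle v-Sx_+,\dot x(\delta^2)\rangle&=(\gamma_1+M_1-a)\delta+O(\delta^2),\\ \langle Sx_+,\dot x(\delta^2)\rangle&=(a-\gamma_1)\delta+O(\delta^2).\end{aligned}$$
By (13), both numbers are positive for small $\delta$. Then (19) gives $v-Sx_+\in N^\pi(C;x_+)$ and $-Sx_+\notin N^\pi(C;x_+)$. Thus $x_-\mapsto x_+$ is a step of (GSP1), and $x_+$ is not a solution. By symmetry, $x_+\mapsto x_-$ is also a step, and $x_-$ is not a solution. $\square$

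**Corollary 12.** *Fix $\gamma,M,r\in(0,\infty)$, $r'\in(0,\infty]$, and $\sigma\ge0$. The following are equivalent:*

1. *$\sigma\ge(\gamma+M)/r+1/r'$;*
2. *in every uniformly convex and uniformly smooth space, and for all data satisfying (H1)–(H3), every sequence generated by (GSP1) with $\sum\lambda_k=\infty$ converges in norm to a solution of (GEP1$_\rho$) for some $\rho\ge0$.*

*Proof.* Since $\sigma_1>\sigma_0$, this follows from Theorems 9(b) and 11(b). $\square$

**Remark 13.** In a Hilbert space a condition independent of $M$ suffices. Assume (H1)–(H3), $r<\infty$, and $(\sigma-1/r')r\ge\sqrt2\gamma>0$. Then (9) gives $D\le r^2$ on $C\times C$. Write $x_k-x_{k+1}=\lambda_k(g+n)$ and $d_k=D(x_k,x_{k+1})$. Pairing with $n$ and using (4), we find $\|n\|\le\gamma+d_k/(\lambda_kr)$. Since $D$ is symmetric, (7), (H2), and Theorem 9(a) give
$$\lambda_k\langle g+n,x_{k+1}-z\rangle\ge2\lambda_k(\sigma-\sigma_0)D(z,x_{k+1})-d_k.$$
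By (ii), $\big(1+2\lambda_k(\sigma-\sigma_0)\big)D(z,x_{k+1})\le D(z,x_k)$ for every $M$. For large $M$, Theorem 11(b) shows that this conclusion fails for norms arbitrarily close to the Euclidean one.

Theorem 12 of [1] also allows $\sigma=0$ and spaces that are not uniformly convex. Its argument, with the constants adjusted, gives the same threshold in those cases.

**Proposition 14.** *Let $X$ be only uniformly smooth. Assume (H1) and (H2), and assume (H3) at the points of a sequence $\{x_k\}$ generated by (GSP1). Suppose that $C$ is ball compact, $\inf\lambda_k>0$, $\sigma_1\le2\rho\le\sigma$, and (GEP1$_\rho$) has a solution. Then $\{x_k\}$ has cluster points, and all of them solve (GEP1$_\rho$).*

*Proof.* Put $v_{k+1}=(Jx_k-Jx_{k+1})/\lambda_k$, and let $z$ be a solution. By (7), $\langle v_k,y-x_k\rangle\le G_\rho(x_k,y)$ on $C$. Monotonicity of $G_\rho$ gives $\langle v_k,x_k-z\rangle\ge0$. Properties (i) and (ii) remain valid, so $\{x_k\}$ is bounded and $\sum D(x_{k+1},x_k)<\infty$. Now
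$$D(x_{k+1},x_k)=\tfrac12\|Jx_k\|^2-\tfrac12\|Jx_{k+1}\|^2-\langle Jx_k-Jx_{k+1},x_{k+1}\rangle,$$
so uniform convexity of $X^*$ gives $Jx_k-Jx_{k+1}\to0$, and hence $v_k\to0$. Ball compactness provides cluster points. By upper semicontinuity, each of them is an equilibrium of $G_\rho$. $\square$

**Remark 15.** Two questions are not decided here. One is existence at $\sigma=\sigma_0$ when $r<\infty$. The other is the best convergence threshold in a single prescribed space, since the norm and the step in Theorem 11(b) depend on the given constants.

## References

[1] M. Bounkhel, "Iterative methods for nonconvex equilibrium problems in uniformly convex and uniformly smooth Banach spaces," *Journal of Function Spaces*, vol. 2015, 2015.

[2] S. Kamimura and W. Takahashi, "Strong convergence of a proximal-type algorithm in a Banach space," *SIAM Journal on Optimization*, vol. 13, pp. 938–945, 2002.

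[3] M. Bounkhel and B. R. Al-Senan, "An iterative method for nonconvex equilibrium problems," *Journal of Inequalities in Pure and Applied Mathematics*, vol. 7, article 75, 2006.

[4] M. Bounkhel and Dj. Bounekhel, "Iterative schemes for nonconvex quasi-variational problems with V-prox-regular data in Banach spaces," *Journal of Function Spaces*, vol. 2017, 2017.

[5] O. Hazaimah, "Iterative schemes for uniformly nonconvex equilibrium problems," arXiv:2502.05302, 2025.

[6] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society*, vol. 149, pp. 75–88, 1970.

[7] E. Zeidler, *Nonlinear Functional Analysis and Its Applications II/B*, chapter 32, Springer, 1990.

[8] N. Hadjisavvas and H. Khatibzadeh, "Maximal monotonicity of bifunctions," *Optimization*, vol. 59, pp. 147–160, 2010.

[9] J. M. M. Brito, F. Lara, and J. Yuan, "Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm," arXiv:2611.23997, 2026.

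[10] J.-P. Vial, "Strong and weak convexity of sets and functions," *Mathematics of Operations Research*, vol. 8, pp. 231–259, 1983.

[11] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd edition, Springer, 1993.

[12] S. B. Stechkin, "Approximation properties of sets in normed linear spaces," *Revue de Mathématiques Pures et Appliquées*, vol. 8, pp. 5–18, 1963.

[13] F. Bernard, L. Thibault, and N. Zlateva, "Prox-regular sets and epigraphs in uniformly convex Banach spaces: various regularities and other properties," *Transactions of the American Mathematical Society*, vol. 363, pp. 2211–2247, 2011.

[14] M. Bounkhel and M. Bachar, "Generalised-prox-regularity in reflexive smooth Banach spaces with smooth dual norm," *Journal of Mathematical Analysis and Applications*, vol. 475, pp. 699–729, 2019.

[15] H. H. Bauschke, X. Wang, J. Ye, and X. Yuan, "Bregman distances and Chebyshev sets," *Journal of Approximation Theory*, vol. 159, pp. 3–25, 2009.

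[16] S. Fitzpatrick and R. R. Phelps, "Bounded approximants to monotone operators on Banach spaces," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, vol. 9, pp. 573–595, 1992.

[17] A. Verona and M. E. Verona, "Regular maximal monotone operators," *Set-Valued Analysis*, vol. 6, pp. 303–312, 1998.

[18] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, 2006.
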